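# Minimax confidence intervals for extreme quantiles when the normalized maximum is only tight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for the quantile of order $1-c/n$, with $c\in(0,1]$ fixed, from $n$ independent copies of a positive random variable. The usual assumption that the normalized maximum converges is replaced by tightness. Length is measured by a bounded continuous function of the ratio of the endpoints, such as the relative length. We first find the exact asymptotic minimax expected length for a statistician who is given all the subsequential limit laws of the maximum. We then show that a single randomized interval, which uses no knowledge of the tail, attains this length for every such distribution, outside a set of sample sizes whose harmonic sum can be made to grow arbitrarily slowly. Outside the same set, its coverage is at least nominal, even without tightness. If its tuning parameter is held fixed, the exceptional set is finite, and the minimax length is approached as the parameter increases.

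**Keywords:** Extreme quantiles; minimax confidence interval; adaptation; stochastic compactness.

## 1 Introduction

Consider a positive random variable $X$ with distribution function $F$, not necessarily continuous, and write $Q(\beta)=\inf\{x : F(x)\ge 1-\beta\}$. We observe $n\ge2$ independent copies of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. We want a confidence interval of level $\gamma\in(0,1)$ for $Q(\beta_n)$, where $\beta_n=c/n$ and $c\in(0,1]$ is fixed. In hydrology, this is the return level for a period $1/c$ times as long as the record.

The distribution-free intervals of Thompson [17] have order statistics as endpoints. For continuous $F$, their asymptotic coverage of $Q(\beta_n)$ is therefore at most $1-e^{-c}$. Gardes and Maistre [8] pass this limit by multiplying an order statistic by a power of a Beta quantile, in the manner of Weissman [18]. They assume a Pareto-type tail and a second-order condition.

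Second-order conditions also underlie the intervals of Buitendag et al. [2] and of Sasaki and Wang [16], as well as the nearly shortest intervals of Drees [4] for the tail index. Müller and Wang [15] need only a domain of attraction, and optimize the length among intervals based on a fixed number of upper order statistics. Grama and Spokoiny [10] fit a Pareto tail adaptively, and Canto e Castro and Dias [3] treat max-semistable tails. In all these works, the form of the extrapolation is chosen in advance.

This leaves two questions. How short can an interval be when the tail has no prescribed form? And how much is gained by knowing that form? We answer both, asymptotically, when the normalized maximum is tight. Such a maximum may have an infinite-dimensional family of subsequential limit laws.

- If this family is known, the minimax length is a constant $L_\gamma(F)$, the value of a decision problem for a Poisson process (Theorem 2). This constant can be positive.
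- One interval attains $L_\gamma(F)$ for all these $F$ without knowing the family, outside an arbitrarily sparse set of sample sizes. A variant is valid at all large sample sizes and approaches $L_\gamma(F)$ as its tuning parameter grows (Theorems 1 and 3).
- For the relative length, no interval combines exact optimality with asymptotic validity along all sample sizes (Proposition 1).

Several ingredients are borrowed. Checking an extrapolation on small subsamples against the whole sample is due to Hall and Weissman [12]; see also Gandy et al. [7]. Discarding the members of a countable list as they make mistakes goes back to Gold [9]. Least favorable distributions are used as in Elliott et al. [5]. The closest precedent for our lower bound is Müller [14], who derives efficiency bounds from validity under all models with a given weak limit. Here no limit need exist, and the unfavorable model must be one fixed distribution with independent observations.

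Section 2 defines the interval and studies its coverage. Section 3 deals with the optimal length, and Section 4 gives examples. The proofs are in the Appendix. The results are theoretical: the constants are not tuned for practice, no rate of convergence is claimed, and the case $n\beta_n\to0$ is not treated.

## 2 Construction of the confidence interval

Intervals are nonempty, closed in $(0,\infty)$, and may be randomized. Fix a continuous nondecreasing function $\psi:[0,\infty]\to[0,1]$ with $\psi(0)=0$, and put
$$\operatorname{len}([a,b])=\psi(\ln(b/a)).$$
The choice $\psi(x)=1-e^{-x}$ gives the relative length $(b-a)/b$. The *mass* of a set $\mathcal N$ of positive integers is $H(\mathcal N)=\sum_{n\in\mathcal N}1/n$.

**Candidates.** A *rule of order $k$* is a finite list of pairs $(P_1,P_2)$ of polynomials in $k-1$ variables with rational coefficients. To apply it to a sample of size $m\ge k$, draw one pair uniformly from the list and report
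$$\left[X_{m,m}\,e^{P_1(Z)-|P_2(Z)|},\;X_{m,m}\,e^{P_1(Z)+|P_2(Z)|}\right],\qquad Z=\left(\ln\frac{X_{m,m}}{X_{m-j,m}}\right)_{1\le j<k}.$$
Extrapolations of Weissman's type correspond to linear polynomials.

A *candidate* is a rule together with a rational number in $[0,1]$, the bound that it claims for its expected length. We enumerate the candidates so that each appears infinitely often and the $i$-th has order at most $i$. Its claim is denoted by $\ell_i$, and its interval at size $m$ by $J_{i,m}$.

**Certification.** The tuning parameter is a nondecreasing sequence of integers $k_n\ge 6/(1-\gamma)$. Put $\gamma_m=\gamma+6/k_m$. The first $n'=\lfloor n/k_n^2\rfloor$ observations form the *pilot sample*.

Let $i+2\le m\le n'$, and let $F_{\rm beta}(\cdot\,;a,b)$ be the Beta distribution function. Define $T^-$ as the pilot order statistic $X_{j,n'}$ with the largest $j$ such that
$$F_{\rm beta}(e^{1/i}\beta_m;\,n'-j+1,j)\le m/n,$$
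and $T^+$ as the one with the smallest $j$ such that
$$F_{\rm beta}(e^{-1/i}\beta_m;\,n'-j+1,j)\ge 1-m/n.$$

Apply candidate $i$, with independent randomizations, to $q=\lfloor n'/m\rfloor$ disjoint pilot blocks of size $m$. Put $\tau=\sqrt{\ln(n/m)/(2q)}$. The size $m$ is *certified* for candidate $i$ if $T^-$ and $T^+$ exist and the following two conditions hold:

- every $y\in[T^-,T^+]$ belongs to a proportion at least $\gamma_m+\tau$ of the $q$ intervals;
- the average length of the $q$ intervals is at most $\ell_i-\tau$.

Sizes outside $[i+2,n']$ are never certified.

**Definition 1** *Let $n\ge k_n+2$. A candidate $i\le k_n$ is eligible if the sizes $m\le n$ that are not certified for it have mass at most $k_n$. Select the eligible candidate with the smallest claim, breaking ties by index. Let $I_n$ be its interval computed from the whole sample, and let $\widehat\ell_n$ be its claim. If no candidate is eligible, or if $n<k_n+2$, put $I_n=(0,\infty)$ and $\widehat\ell_n=1$.*

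The reason for this definition is that $Q(\beta_m)$ is extreme for a block of size $m$ but lies inside the pilot sample when $m$ is much smaller than $n'$. Thompson's bounds then reveal whether a candidate fails at size $m$. A candidate that has failed too often is not used, which limits the set of sizes at which it can mislead.

**Theorem 1** *For every distribution $F$ on $(0,\infty)$, there is a deterministic set $\mathcal E$, depending on $F$, such that*
$$H(\mathcal E\cap[1,N])\le k_N(k_N+1)\quad\text{for all }N,$$
*and, for all $n\notin\mathcal E$,*
$$\mathbb P\big(I_n\ni Q(\beta_n)\big)\ge\gamma,\qquad \mathbb E\operatorname{len}(I_n)\le\mathbb E\,\widehat\ell_n+6/k_n .$$
*If $k_n$ is constant, then $\mathcal E$ is finite.*

The bound on $\mathcal E$ is non-asymptotic and uniform in $F$. It should be compared with $H(\{1,\dots,N\})\sim\ln N$. Coverage alone could be obtained trivially, so the main issue is the length.

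## 3 The optimal length

We use a single assumption.

**(A)** $\displaystyle\limsup_{\beta\to0}\,Q(\beta/2)/Q(\beta)<\infty$.

Put $g(t)=\ln Q(e^{-t})$ for $t>0$. The fixed-order quantiles of $\ln X_{n,n}$ have the form $g(\ln n+s+o(1))$ with $s\in\mathbb R$. Hence (A) holds if and only if $X_{n,n}/a_n$ is tight in $(0,\infty)$ for some constants $a_n$. See de Haan and Ridder [11] for the closely related notion of stochastic compactness.

Nondecreasing functions will be said to converge when they do so at the continuity points of the limit, or equivalently in $L^1_{\rm loc}$. Let $\mathcal K(F)$ be the set of left-continuous nondecreasing functions $h:\mathbb R\to\mathbb R$ of the form
$$h=\lim_j\,\big[g(t_j+\cdot)-y_j\big],\qquad t_j\to\infty,\quad y_j\in\mathbb R .$$
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. The laws of $\exp h(-\ln\Gamma_1)$, for $h\in\mathcal K(F)$, are exactly the subsequential limit laws on $(0,\infty)$ of rescaled maxima.

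Let $\mathcal D(F)$ be the set of distributions $G$ that satisfy (A) and have $\mathcal K(G)=\mathcal K(F)$. When $F$ is a Pareto distribution, $\mathcal D(F)$ is the Fréchet domain of attraction with the same index.

The limiting problem has parameter set
$$\mathcal K_0=\{h\in\mathcal K(F): h(0)\le0\le h(0+)\}.$$
For $h\in\mathcal K_0$, put
$$Y_j=h\big(\ln(c/\Gamma_j)\big),\qquad Z=(Y_1-Y_{j+1})_{j\ge1}.$$
The $Y_j$ represent the largest log-observations, centered so that the target is $0$.

An *equivariant interval* $\phi$ is a closed, possibly unbounded interval $Y_1+[\phi_1(Z,U),\phi_2(Z,U)]$, where $U$ is an independent uniform variable. Let $C(\phi,h)$ be the probability that it contains $0$, and let $W(\phi,h)=\mathbb E\,\psi(\phi_2-\phi_1)$.

**Definition 2** *Under (A), set*
$$L_\gamma(F)=\inf\Big\{\sup_{h\in\mathcal K_0}W(\phi,h)\;:\;\inf_{h\in\mathcal K_0}C(\phi,h)\ge\gamma\Big\}.$$

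In the next result, the intervals $J_n$ are arbitrary. They may be designed for $\mathcal K(F)$, may use the whole sample, and need not be equivariant. The quantile function of $G$ is denoted by $Q_G$.

**Theorem 2** *Assume (A).*

*i) We have*
$$\inf_{(J_n)}\ \sup_{G\in\mathcal D(F)}\ \limsup_{n\to\infty}\ \mathbb E_G\operatorname{len}(J_n)=L_\gamma(F),$$
*where the infimum is over the sequences such that $\liminf_n\mathbb P_G(J_n\ni Q_G(\beta_n))\ge\gamma$ for every $G\in\mathcal D(F)$.*

*ii) Let $0\le\ell<L_\gamma(F)$. There is $\delta>0$ with the following property. For every sequence $(J_n)$ and every $\omega_N=o(\ln N)$, there is $G\in\mathcal D(F)$ such that*
$$H\Big(\big\{n\le N:\ \mathbb P_G(J_n\ni Q_G(\beta_n))<\gamma-\delta\ \text{ or }\ \mathbb E_G\operatorname{len}(J_n)>\ell\big\}\Big)>\omega_N$$
*for infinitely many $N$.*

Part ii) says that $L_\gamma(F)$ remains a lower bound when an exceptional set of prescribed mass $o(\ln N)$ is allowed. The interval of Definition 1 reaches this bound without being given $\mathcal K(F)$.

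**Theorem 3** *Let $F$ be any distribution satisfying (A).*

*i) If $k_n\to\infty$ and $k_n^2=o(\ln n)$, then, with $\mathcal E$ as in Theorem 1,*
$$\limsup_{n\to\infty,\ n\notin\mathcal E}\mathbb E\operatorname{len}(I_n)\le L_\gamma(F).$$

*ii) Let $I_n^{(k)}$ be the interval obtained with $k_n=k$. Its coverage is at least $\gamma$ for all large $n$, and*
$$\limsup_{k\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\operatorname{len}(I_n^{(k)})\le L_\gamma(F).$$

The two parts cannot be merged, as an argument in the spirit of Bahadur and Savage [1] shows.

**Proposition 1** *Suppose that $\psi>0$ on $(0,\infty]$. No sequence $(J_n)$ satisfies both $\liminf_n\mathbb P(J_n\ni Q(\beta_n))\ge\gamma$ and $\limsup_n\mathbb E\operatorname{len}(J_n)\le L_\gamma(F)$ for every $F$ satisfying (A).*

## 4 Examples

**Proposition 2** *i) Assume (A), and suppose that every $h\in\mathcal K(F)$ is uniformly continuous. Suppose also that, for $h,h'\in\mathcal K(F)$, the difference $h-h'$ is constant whenever it has a finite limit at $-\infty$. Then $L_\gamma(F)=0$.*

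*ii) Let $0<\xi_1<\xi_2$. Suppose that $g$ is continuous, that it has slope $\xi_1$ or $\xi_2$ on each interval $(j,j+1)$, and that every finite pattern of slopes occurs. Then (A) holds and*
$$L_\gamma(F)\ge\sup_{x>c}\ \big(e^{-x}-2(1-\gamma)\big)\,\psi\big((\xi_2-\xi_1)\ln(x/c)\big).$$

Part i) applies to every quantile function
$$Q(\beta)=\beta^{-\xi}\,v(1/\beta)\,e^{a(\ln(1/\beta))},$$
with $v$ slowly varying and $a$ continuous and almost periodic. Indeed, the difference of two elements of $\mathcal K(F)$ is then almost periodic. This covers the Fréchet domain and log-periodic tails, with no need to know the periods. Part i) also applies to a drifting tail index, such as $g'(t)=2+\sin\sqrt t$, for which $\mathcal K(F)$ consists of straight lines.

For the relative length, the bound in part ii) is positive when $\gamma>1-e^{-c}/2$. No interval that is valid on $\mathcal D(F)$ can then shrink throughout that class. Theorems 2 and 3 still identify the best possible length and attain it.

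## References

[1] Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems, *Annals of Mathematical Statistics*, **27**, 1115–1122.

[2] Buitendag, S., Beirlant, J. and de Wet, T. (2020). Confidence intervals for extreme Pareto-type quantiles, *Scandinavian Journal of Statistics*, **47**, 36–55.

[3] Canto e Castro, L. and Dias, S. (2011). Generalized Pickands' estimators for the tail index parameter and max-semistability, *Extremes*, **14**, 429–449.

[4] Drees, H. (2001). Minimax risk bounds in extreme value theory, *Annals of Statistics*, **29**, 266–294.

[5] Elliott, G., Müller, U.K. and Watson, M.W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis, *Econometrica*, **83**, 771–811.

[6] Fan, K. (1953). Minimax theorems, *Proceedings of the National Academy of Sciences*, **39**, 42–47.

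[7] Gandy, A., Jana, K. and Veraart, A. (2022). Scoring predictions at extreme quantiles, *AStA Advances in Statistical Analysis*, **106**, 527–544.

[8] Gardes, L. and Maistre, S. (2023). Nonparametric asymptotic confidence intervals for extreme quantiles, *Scandinavian Journal of Statistics*, **50**, 825–841.

[9] Gold, E.M. (1967). Language identification in the limit, *Information and Control*, **10**, 447–474.

[10] Grama, I. and Spokoiny, V. (2008). Statistics of extremes by oracle estimation, *Annals of Statistics*, **36**, 1619–1648.

[11] de Haan, L. and Ridder, G. (1979). Stochastic compactness of sample extremes, *Annals of Probability*, **7**, 290–303.

[12] Hall, P. and Weissman, I. (1997). On the estimation of extreme tail probabilities, *Annals of Statistics*, **25**, 1311–1326.

[13] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability*, **18**, 1269–1283.

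[14] Müller, U.K. (2011). Efficient tests under a weak convergence assumption, *Econometrica*, **79**, 395–435.

[15] Müller, U.K. and Wang, Y. (2017). Fixed-$k$ asymptotic inference about tail properties, *Journal of the American Statistical Association*, **112**, 1334–1343.

[16] Sasaki, Y. and Wang, Y. (2022). On uniform confidence intervals for the tail index and the extreme quantile, arXiv:2210.05074.

[17] Thompson, W.R. (1936). On confidence ranges for the median and other expectation distributions for populations of unknown distribution form, *Annals of Mathematical Statistics*, **7**, 122–128.

[18] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations, *Journal of the American Statistical Association*, **73**, 812–815.

## Appendix - Proofs

### Preliminary results

We represent the observations as $X_j=Q(U_j)=\exp g(E_j)$, where the $U_j$ are independent uniform variables and $E_j=-\ln U_j$. Conversely, every left-continuous nondecreasing real function on $(0,\infty)$ is the function $g$ of some distribution.

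Under (A), write $\mathcal K=\mathcal K(F)$ and fix $M>\limsup_{t\to\infty}[g(t+1)-g(t)]$. The set $\mathcal K$ is closed, it is invariant under horizontal and vertical translations, and its elements satisfy $h(s+1)-h(s)\le M$. By Helly's theorem, $\mathcal K_0$ is nonempty and compact.

A rule defines an equivariant interval in the limiting problem. We write $C^\circ$ for the probability that the interior of this interval contains $0$. For $(e,h)\in\{1,2\}\times\mathcal K_0$, define
$$u_\phi^{\gamma,\ell}(1,h)=C(\phi,h)-\gamma,\qquad u_\phi^{\gamma,\ell}(2,h)=\ell-W(\phi,h).$$

**Lemma 1** *Assume (A).*

*i) If $\ell>L_\gamma(F)$, there are a rule and $\kappa>0$ such that $C^\circ\ge\gamma+2\kappa$ and $W\le\ell-2\kappa$ on $\mathcal K_0$.*

*ii) If $0\le\ell<L_\gamma(F)$, there are $\delta>0$ and a probability $\pi$ on $\{1,2\}\times\mathcal K_0$ such that $\int u_\phi^{\gamma,\ell}\,d\pi\le-4\delta$ for every equivariant interval $\phi$.*

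**Proof** – We first prove the following claim, for arbitrary real $\gamma$ and $\ell$. If every probability $\pi$ admits some $\phi$ with $\int u_\phi^{\gamma,\ell}d\pi>0$, then the conclusion of i) holds.

Fix $\pi$ and such a $\phi$. By Fubini's theorem, we may take $\phi$ non-randomized. The integral stays positive if we truncate $\phi_1,\phi_2$ at a large level and then widen the interval slightly. Under $\pi$, the center and half-width of $[\phi_1,\phi_2]$ are limits in probability of rational polynomials in finitely many coordinates of $Z$. This follows from martingale convergence, Lusin's theorem and the Stone–Weierstrass theorem. Hence some pair $P$ of polynomials has $\int u_P^\circ\,d\pi>0$, where $u_P^\circ$ is defined with $C^\circ$ in place of $C$.

If $h_j\to h$, the corresponding variables $Y_1,Y_2,\dots$ converge almost surely. By Fatou's lemma, each $u_P^\circ$ is lower semicontinuous, and it is bounded.

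We now use the minimax theorem of Fan [6]. If a function on a product of two convex sets is affine in each variable, and is lower semicontinuous in the first variable, which ranges over a compact set, then $\min\sup=\sup\min$. Apply this to $\int u\,d\pi$, with $u$ in the convex hull of the $u_P^\circ$. The minimum over $\pi$ is attained, so it is positive. Thus some convex combination of the $u_P^\circ$ has a positive minimum. Its weights may be taken rational, and it then corresponds to a rule. This proves the claim.

i) Take $\phi$ with $\inf C\ge\gamma$ and $\sup W<\ell$, and replace it by $\mathbb R$ with a small probability. Then $u_\phi^{\gamma,\ell}>0$ everywhere, and the claim applies.

ii) Choose $\delta>0$ such that $\ell+4\delta+4\delta/(1-\gamma)<L_\gamma(F)$. No rule has $C\ge\gamma-4\delta$ and $W\le\ell+4\delta$ on $\mathcal K_0$. Otherwise, replacing it by $\mathbb R$ with probability $4\delta/(1-\gamma)$ would contradict Definition 2. The contrapositive of the claim, at $(\gamma-4\delta,\ell+4\delta)$, gives $\pi$. ∎

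**Lemma 2** *Assume (A), and let $J_m$ be the interval given at size $m$ by the rule of Lemma 1 i). There are $\eta>0$ and $m_0$ such that, for $m\ge m_0$,*
$$\mathbb E\operatorname{len}(J_m)\le\ell-\kappa,\qquad \mathbb P(J_m\ni y)\ge\gamma+\kappa\ \text{ for all }y\in[Q(e^{\eta}\beta_m),Q(e^{-\eta}\beta_m)].\tag{1}$$

**Proof** – Otherwise (1) fails along sequences $m_j\to\infty$, $\eta_j\to0$ and $y_j$. By Helly's theorem, a subsequence of $g(\ln(m_j/c)+\cdot)-\ln y_j$ converges to some $h\in\mathcal K_0$. For fixed $k$, the vector $(mU_{r,m})_{r\le k}$ converges in law to $(\Gamma_r)_{r\le k}$. Hence the $k$ largest log-observations, minus $\ln y_j$, converge in law to $(Y_r)_{r\le k}$. The portmanteau theorem now contradicts Lemma 1 i). ∎

Let $B_i$ be the set of sizes $m\ge i+2$ such that $\mathbb E\operatorname{len}(J_{i,m})>\ell_i$, or such that $\mathbb P(J_{i,m}\ni y)<\gamma_m$ for some $y\in[Q(e^{1/i}\beta_m),Q(e^{-1/i}\beta_m)]$.

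**Lemma 3** *i) For every $F$, a size $m\in B_i$ is certified for candidate $i$ with probability at most $3m/n$.*

*ii) Given $i$ and $\kappa>0$, there is $x_0$ with the following property. Suppose that $m\ge i+8$, that $\gamma_m\le\gamma+\kappa/2$, and that $J_{i,m}$ satisfies (1) with $\ell=\ell_i$ and $\eta=2/i$. If $n/m\ge\max(x_0,k_n^4)$, then $m$ is certified with probability at least $1-m/n$.*

**Proof** – i) We have $X_{j,n'}=Q(U_{n'-j+1,n'})$, and $U_{n'-j+1,n'}$ has the Beta$(n'-j+1,j)$ law. Each of the events $T^->Q(e^{1/i}\beta_m)$ and $T^+<Q(e^{-1/i}\beta_m)$ therefore has probability at most $m/n$. Outside them, certification requires one specified average of $q$ independent $[0,1]$-valued variables to deviate from its mean by $\tau$ in a specified direction. By Hoeffding's inequality, this has probability at most $e^{-2q\tau^2}=m/n$.

ii) Put $x=n/m$. Then $q=\lfloor x/k_n^2\rfloor\ge\sqrt x/2$, so $\tau\le\kappa/4$ for large $x$.

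Let $r=\lceil n'e^{3/(2i)}\beta_m\rceil$. Since $n'\beta_m\ge cq$, Chernoff's binomial bounds give $a=a(i,c)>0$ such that
$$\mathbb P(U_{r,n'}\le e^{1/i}\beta_m)\le e^{-aq},\qquad \mathbb P(U_{r,n'}>e^{2/i}\beta_m)\le e^{-aq}.$$
For large $x$, the first bound is below $1/x$, so $T^-$ exists and is at least $Q(U_{r,n'})$. By the second bound, $T^-\ge Q(e^{2/i}\beta_m)$ outside an event of probability at most $e^{-aq}$. The same argument gives the existence of $T^+$ and the inequality $T^+\le Q(e^{-2/i}\beta_m)$, with a bound of the same form.

As a function of $y$, the proportion of intervals containing $y$ is a difference of two empirical distribution functions. The uniform error of each exceeds $z$ with probability at most $2e^{-2qz^2}$ [13]. So this proportion is uniformly within $\kappa/4$ of its mean, outside an event of probability at most $4e^{-q\kappa^2/32}$. Hoeffding's inequality controls the average length in the same way.

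Outside all these events, $m$ is certified. Their total probability is at most $1/x$ for large $x$. ∎

### Proofs of the main results

**Proof of Theorem 1** – Let $B_i'\subset B_i$ be the set of $m\ge i+2$ such that
$$\mathbb P(J_{i,m}\ni Q(\beta_m))<\gamma_m-1/k_m\quad\text{or}\quad\mathbb E\operatorname{len}(J_{i,m})>\ell_i+1/k_m .$$
Define $\mathcal E=\bigcup_i\mathcal E_i$, where
$$\mathcal E_i=\{n\in B_i':\ i\le k_n,\ H(B_i\cap[1,n])\le k_n+1\}.$$
By considering the largest element of $\mathcal E_i\cap[1,N]$, we see that this set has mass at most $k_N+1$. It is empty for $i>k_N$. The bound on $\mathcal E$ follows.

Let $n\notin\mathcal E$ and write $k=k_n$. We may assume $n\ge k+2$. If $i\le k$ and $n\in B'_i$, then $H(B_i\cap[1,n])>k+1$. Candidate $i$ can then be eligible only if the certified sizes in $B_i$ have mass greater than $1$. By Lemma 3 i), their expected mass is at most $3n'/n\le3/k^2$. Hence a candidate with $n\in B_i'$ is selected with probability at most $3/k$.

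Let $I_n^*$ be obtained by applying the selected rule after replacing the pilot sample by an independent copy. In either sample, the probability that one of the $k$ largest $E_j$ has its index in the pilot is at most $kn'/n\le1/k$. Using the same randomization for both intervals, we get $\mathbb P(I_n^*\ne I_n)\le2/k$. The new sample is independent of the selection. Conditioning on the selection therefore gives
$$\mathbb P(I_n\ni Q(\beta_n))\ge\gamma_n-\frac1k-\frac3k-\frac2k=\gamma,\qquad \mathbb E\operatorname{len}(I_n)\le\mathbb E\,\widehat\ell_n+\frac6k .$$

Finally, suppose that $k_n=k$ is constant. Let $i\le k$, $n\in B_i'$ and $n\le m\le(1+k^{-2})n$. Nested samples of sizes $n$ and $m$ have the same $k$ largest values with probability at least $1-1/k$. Also, $\beta_m\le\beta_n\le e^{1/i}\beta_m$. It follows that $m\in B_i$. Thus either $B_i'$ is finite or $H(B_i)=\infty$. In both cases, $\mathcal E_i$ is finite. ∎

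**Proof of Theorem 2** – The rule of Lemma 1 i) depends on $F$ only through $\mathcal K$. Lemma 2 therefore applies to it under every $G\in\mathcal D(F)$, which gives the upper bound in i). The lower bound in i) follows from ii) with $\omega_N=\sqrt{\ln N}$.

To prove ii), take $\delta$ and $\pi$ from Lemma 1 ii). We build $f(t)=\ln Q_G(e^{-t})$ from left to right, using pieces of $g$ and pieces of functions drawn from $\pi$. The junctions are chosen so that a sample from $G$ can nearly be simulated from $Z$ alone. The construction has stages $p=1,2,\dots$, each made of finitely many rounds.

*Step 1: notation.* For a function $v$, write
$$v_t(s)=v(t+s)-v(t),\qquad \|v\|_p=\int_{-p}^0|v(s)|\,ds .$$
Let $\mathcal S\subset\mathcal K$ be the compact set of limit points of $g_t$ as $t\to\infty$. It contains $h_\sigma$ for all $h\in\mathcal K$ and $\sigma\in\mathbb R$. This is clear when $h$ is continuous at $\sigma$, and follows in general by left-continuity.

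If $f_t=v_a$ on $[0,D]$, then
$$\|f_{t+x}-v_{a+x}\|_p\le\|f_t-v_a\|_p\qquad(0\le x\le D).\tag{2}$$
Indeed, $f_{t+x}(s)-v_{a+x}(s)=f_t(x+s)-v_a(x+s)$, and this vanishes for $0\le x+s\le D$.

Each round of stage $p$ starts with $f$ defined on some $(0,t_0]$, where $t_0>p$ and $f_{t_0}$ agrees on $[-p,0]$ with an element of $\mathcal S$. Initially, $f$ is the restriction to $(0,2]$ of any element of $\mathcal K$.

*Step 2: the constants of stage $p$.* By compactness, we can choose finite sets of times $\mathcal T_1<\mathcal T_2<\mathcal T_3$, all beyond $p$, with two properties for $\|\cdot\|_p$:

- for $t\ge\min\mathcal T_1$, the function $g_t$ is within $1/p$ of $\mathcal S$;
- for $r=1,2,3$, every element of $\mathcal S$ is within $1/p$ of some $g_t$ with $t\in\mathcal T_r$.

Fix $\eta\in(0,1/10)$ with $7\eta\le2\delta$ and $3\eta M\le1/p$.

Draw $(e,h)$ from $\pi$, independently of $(\Gamma_j)$. For an integer $\nu$, put
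$$\sigma=\ln(c/\Gamma_{\nu+1}),\qquad \widehat h(s)=Y_{\lceil(\nu+1)e^{-s}\rceil}-Y_{\nu+1}\quad(-p\le s\le0).$$
By the law of large numbers, $h_\sigma(s-\zeta_\nu)\le\widehat h(s)\le h_\sigma(s+\zeta_\nu)$ on $[-p,0]$, where $\zeta_\nu\to0$ almost surely. When $\zeta_\nu\le1$, integration gives $\|\widehat h-h_\sigma\|_p\le2\zeta_\nu M(p+2)$. We can therefore fix $\nu$ so large that the event
$$\Omega=\big\{|\ln(\Gamma_{\nu+1}/\nu)|\le\eta,\ \|\widehat h-h_\sigma\|_p\le1/p\big\}$$
has probability at least $1-\eta$, and that $\nu(1-e^{-\eta})^2\ge1/\eta$. Put $D=\ln(\nu/(c\eta))+p+1$. All these constants are the same for every round of the stage.

*Step 3: a random extension.* Choose $a\in\mathcal T_1$ with $\|f_{t_0}-g_a\|_p\le1/p$. Let $b$ be the first element of $\mathcal T_3$ that minimizes $\|g_b-\widehat h\|_p$.

Let $\bar h$ equal $0$ on $(-3\eta,0]$ and equal $h$ elsewhere. Since $h\in\mathcal K_0$, the function $\bar h$ is nondecreasing and left-continuous, and $\int|\bar h-h|\le3\eta M\le1/p$.

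With $t_1=t_0+b-a$ and $t_2=t_1+D$, set
$$f(t_0+s)=f(t_0)+g_a(s)\quad(0<s\le b-a),\qquad f(t_1+s)=f(t_1)+\bar h_\sigma(s)\quad(s>0).$$
Only the part up to $t_2$ will be kept.

Two measurability properties are essential. First, $t_1$ and the restriction of $f$ to $(0,t_1]$ are functions of $Z$. Second, $f$, $t_1$ and $\Omega$ are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $(e,h,\Gamma_{\nu+1},\Gamma_{\nu+2},\dots)$.

On $\Omega$, we have $\sigma<-3\eta$, so $\bar h=h$ on $(-\infty,\sigma]$. We also have $\|g_b-\widehat h\|_p\le2/p$. Together with (2), this gives $\|f_{t_1}-h_\sigma\|_p\le4/p$. Applying (2) to both pieces, we obtain
$$\inf_{v\in\mathcal K}\|f_t-v\|_p\le5/p\qquad(t_0\le t\le t_2).\tag{3}$$
Moreover, $\sigma+D>p+1$ on $\Omega$. Hence $f_{t_2}=h_{\sigma+D}$ on $[-p-1,0]$, and a round of stage $p$ or $p+1$ can start from $t_2$.

*Step 4: reduction to the limiting problem.* Draw $n$ uniformly from the set $\mathcal W$ of integers in $(e^{-2\eta}\nu e^{t_1},\,e^{-\eta}\nu e^{t_1}]$. Both $\ln n$ and $\ln(n/c)$ lie in $(t_1,t_2]$. On $\Omega$,
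$$\sigma+\ln(n/c)-t_1=\ln\big(ne^{-t_1}/\Gamma_{\nu+1}\big)\in(-3\eta,0].$$
The logarithm of the target is therefore
$$f(\ln(n/c))=f(t_1)-Y_{\nu+1}.\tag{4}$$

Listed in random order, the variables $\ln(\Gamma_{\nu+1}/\Gamma_j)$, $j\le\nu$, are independent standard exponentials, independent of $\mathcal G$. Draw further independent standard exponentials $E_1,\dots,E_n$. For those that exceed $t_1$, replace the excess over $t_1$ by successive members of this list, as long as the list lasts. By lack of memory, the resulting $E_1',\dots,E_n'$ are independent standard exponentials given $\mathcal G$ and $n$. Thus the $\exp f(E_r')$ form a sample from the distribution defined by $f$.

By Chebyshev's inequality and the choice of $\nu$, there are more than $\nu$ exceedances with probability at most $\eta$. The probability that some $\ln(c/\Gamma_j)$ falls in $(-3\eta,0]$ is at most $c(e^{3\eta}-1)\le4\eta$. On $\Omega$, and outside these two events, the log-observations corresponding to exceedances are
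$$f(t_1)+Y_j-Y_{\nu+1},\tag{5}$$
with the indices $j$ taken in the order of the list.

Now form a *simulated* log-sample. Use $f(E_r)$ when $E_r\le t_1$, use (5) for the first $\nu$ exceedances, and use $f(t_1)$ for any others. This sample depends only on $Z$ and on independent randomization. Apply $J_n$ to the corresponding observations, take logarithms, and add $Y_{\nu+1}-f(t_1)$. The result is an equivariant interval $\phi$ of the same length. By (4), on $\Omega$ it contains $0$ exactly when this $J_n$ contains the target.

Define the *score* of an interval as its coverage indicator minus $\gamma$ if $e=1$, and as $\ell$ minus its length if $e=2$. Scores lie in $[-1,1]$, and two scores with the same $e$ differ by at most $1$. By Lemma 1 ii), the expected score of $\phi$ is at most $-4\delta$. If $R$ is the score of $J_n$ on the true sample, it follows that
$$\mathbb E[R\,\mathbf 1_\Omega]\le-4\delta+\eta+5\eta<0 .$$
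Hence there is a realization in $\Omega$ for which $\mathbb E[R\mid\mathcal G]\le-4\delta+6\eta$. Fix it, and keep the corresponding $f$ on $(0,t_2]$.

Later changes to $f$ beyond $t_2$ do not alter the targets for $n\in\mathcal W$. They alter the sample with probability at most $ne^{-t_2}\le\eta$. Under the final distribution $G$, the average over $n\in\mathcal W$ of the expected score is thus at most $-2\delta$. Since scores are at least $-1$, a proportion at least $\delta$ of these sizes have expected score below $-\delta$. These sizes satisfy one of the two failure conditions in ii). As $\mathcal W$ has at least $(\eta/2)\max\mathcal W$ elements, their mass is at least $\delta\eta/2$.

*Step 5: conclusion.* Each round of stage $p$ extends the domain of $f$ by at most $\max\mathcal T_3+D$ and contributes a failure mass of at least $\delta\eta/2$. The sets $\mathcal W$ of different rounds are disjoint. The failure mass therefore grows at least linearly in $t_2$ during the stage. Since $\omega_N=o(\ln N)$, after finitely many rounds it exceeds $\omega_N$ for $N=\lfloor e^{t_2}\rfloor$. We then pass to stage $p+1$, having performed at least one round.

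This defines $f$ on $(0,\infty)$, and hence $G$. It remains to check that $G\in\mathcal D(F)$. By monotonicity and (3),
$$f(t-1)-f(t-2)\le\int_{-1}^0f_t-\int_{-3}^{-2}f_t\le2M+o(1),$$
so $G$ satisfies (A).

Suppose that $f(s_j+\cdot)-y_j\to v$ with $s_j\to\infty$. For any $A>0$, applying (3) at $s_j+A$ shows that $v$ is a limit in $L^1[-A,A]$ of elements of $\mathcal K$. As $\mathcal K$ is closed, $v\in\mathcal K$.

Conversely, let $v\in\mathcal K$. Each round of stage $p$ copies a piece of $g$ that contains $\mathcal T_2$. By (2), some $t$ in that round satisfies $\|f_t-v_{p/2}\|_p\le2/p$. Thus a vertical translate of $f(t-p/2+\cdot)$ is within $2/p$ of $v$ in $L^1[-p/2,p/2]$. Letting $p\to\infty$ gives $v\in\mathcal K(G)$. ∎

**Proof of Theorem 3** – Reporting $\mathbb R$ with probability $\gamma$ and a point otherwise shows that $L_\gamma(F)\le\gamma<1$. Take a rational $\ell\in(L_\gamma(F),1)$, and take the rule and the constants $\kappa,\eta,m_0$ of Lemmas 1 i) and 2. This rule, with the claim $\ell$, occurs in the enumeration at some index $i$ with $2/i\le\eta$. Increase $m_0$ so that $m_0\ge i+8$.

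In case i), increase $m_0$ again so that $6/k_m\le\kappa/2$ for $m\ge m_0$. In case ii), take $k\ge12/\kappa$, and note that $m_0$ does not depend on $k$. In both cases, write $k=k_n$ and suppose that $k$ is large enough for
$$k\ge i,\qquad k^4\ge x_0,\qquad 3+\ln m_0+4\ln k\le k .$$

By Lemma 3 ii), the uncertified sizes in $[m_0,n/k^4]$ have expected mass at most $k^{-4}$. The sizes $m\le n$ outside this range have mass at most $2+\ln m_0+4\ln k$. By Markov's inequality, candidate $i$ is eligible with probability at least $1-k^{-4}$ when $n\ge k+2$. Hence $\mathbb E\,\widehat\ell_n\le\ell+k^{-4}$, and Theorem 1 gives
$$\mathbb E\operatorname{len}(I_n)\le\ell+k^{-4}+6/k\qquad(n\notin\mathcal E,\ n\ge k+2).$$
Since $\ell$ is arbitrarily close to $L_\gamma(F)$, and $\mathcal E$ is finite in case ii), both statements follow. ∎

**Proof of Proposition 1** – Suppose that such a sequence exists. Let $F$ be continuous, with $Q(\beta)$ proportional to $1/\beta$ near $0$. By Proposition 2 i), proved below, $L_\gamma(F)=0$. The ratio of the endpoints of $J_n$ thus tends to $1$ in probability, and so
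$$\int_0^{1/2}\mathbb P_F\big(J_n\ni(1+\eta)Q(\beta_n)\big)\,d\eta\to0 .$$

Let $F_\eta$ have density, with respect to $F$, equal to $1+\eta$ above $Q(\beta_n)$, to $1-\eta$ between $Q(2\beta_n)$ and $Q(\beta_n)$, and to $1$ elsewhere. For large $n$, its quantile function equals $(1+\eta)Q$ on $(0,\beta_n]$ and equals $Q$ on $[2\beta_n,1)$. The likelihood ratio of the sample has second moment $(1+2\beta_n\eta^2)^n\le e^{c}$. By the Cauchy–Schwarz inequality, for every large $n$ there is $\eta\le1/2$ such that the coverage under $F_\eta$ is below $\gamma/2$.

The distribution $F_\eta$ has the same form as $F$. Starting from the standard Pareto law, repeat this modification at sizes $n_j$ with $n_{j+1}\ge2^jn_j$. Each modification is made where $g$ has slope $1$ and produces slopes at most $3$, so the limiting distribution satisfies (A). It differs from the $j$-th distribution only at levels below $2\beta_{n_{j+1}}$. Its coverage at size $n_j$ is therefore at most $\gamma/2+2^{1-j}c$, a contradiction. ∎

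**Proof of Proposition 2** – i) Draw $h$ from any probability on $\mathcal K_0$. Let $(h,\Gamma)$ and $(h',\Gamma')$ be conditionally independent copies given $Z$. Then $Y_j-Y_j'=Y_1-Y_1'$ for every $j$. Since $\Gamma_j/j\to1$ and $\Gamma_j'/j\to1$, uniform continuity gives $h(s)-h'(s)\to Y_1-Y_1'$ as $s\to-\infty$.

By assumption, $h-h'$ is constant. It vanishes at $0$, so $Y_1=Y_1'$ almost surely. Thus $Y_1$ is almost surely a function of $Z$, and some equivariant interval equals $\{0\}$ almost surely. If $L_\gamma(F)$ were positive, this would contradict Lemma 1 ii) with $\ell=0$.

ii) Condition (A) holds because $g$ is Lipschitz. Fix $x>c$. The set $\mathcal K_0$ contains $s\mapsto\xi_1s$. It also contains the continuous function that vanishes at $0$, has slope $\xi_1$ before $\ln(c/x)$, and has slope $\xi_2$ afterwards.

Use the same $(\Gamma_j)$ and $U$ for both functions. On $\{\Gamma_1\ge x\}$, they produce the same $Z$, while their values of $Y_1$ differ by $\Delta=(\xi_2-\xi_1)\ln(x/c)$. If $\phi$ has coverage at least $\gamma$ for both, this event and the two coverage events occur together with probability at least $e^{-x}-2(1-\gamma)$. On their intersection, $\phi_2-\phi_1\ge\Delta$, which proves the bound. ∎
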